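# The Limits of Flatness in General Combinatory Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreau has shown that $k$-valued general combinatory grammars are learnable from strings when their types and their finitely many rules are flat, and every rule has at least two premises. He asked whether flatness of types can be relaxed, for instance to a bound on their order. Keeping the condition on premises, we determine exactly how far flatness can be relaxed if learnability is to hold in the presence of arbitrary flat rules. We characterize the classes of types which can be allowed: a type of size $n$ may have arguments of size $o(n)$, whereas any constant fraction of $n$ is too much, even for rigid grammars of order 2. We also characterize the rules with flat premises which can be added to every flat system: they form three syntactic families. The two relaxations can be used together.

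## 1 Introduction

Grammatical inference asks when a grammar can be recovered from examples of its language. In Gold's model [9] the answer depends heavily on the formalism. Kanazawa [12] proved that $k$-valued AB grammars are learnable from strings. For general combinatory grammars, where operators and rules are arbitrary, Costa Florêncio gave a sufficient condition on the rules [6], and also a class of rigid grammars which is not learnable [7].

Moreau [13] proposed another sufficient condition, called flatness. It is checked on each type and each rule separately, so a flat formalism can be extended with any other flat rules. His proof bounds the size of the types needed for a given example, as do those of Shinohara [16] and Béchet [2]. He ends by asking whether this bound survives a weaker constraint on types, such as bounded order.

In this article we look for the best possible form of his result. We consider finite sets of rules with at least two premises each.

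- A class of types can be allowed with all flat rules if and only if it is *thin* (corollary 2). This is also exactly when the size bound survives. The types of order 2 do not form a thin class, but some classes of unbounded order do. In terms of the size of arguments, the threshold is $o(n)$ (corollary 4).
- A rule with flat premises can be added to every flat system if and only if it is *admissible* (corollary 3). Some admissible rules erase whole constituents, and the boundary is irregular: $x,y\to s$ and $x,y,z\to y$ are admissible, but $x,y,z\to s$ is not.
- Any thin class can be used with any finite set of admissible rules (corollary 1).

Limit points are a standard tool for particular formalisms, such as Lambek grammars [3, 8]. Here we need a counterexample for every class of types and every rule outside the criterion. Moreau's thesis [14] pursues sufficient conditions, which to our recollection concern bounded arguments and rules that consume their arguments. We have not consulted it, and we do not claim the case of bounded arguments as new. We know of no earlier necessary and sufficient condition of either of the kinds above.

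Section 3 contains the positive result, section 4 the two converses, and section 5 some applications.

## 2 General Combinatory Grammars

We follow [13], with some additional vocabulary. Each operator has an arity, and each of its positions is declared to be *principal* or an *argument position*. The type $s$ of sentences is a constant.

**Definition 1 (Types).** A type is a term built from operators and variables. The variables of a lexicon are also called primitive types. The size $\|t\|$ is the number of nodes of $t$. An *argument* of $t$ is a subterm in argument position, and $t$ is *flat* if all its arguments are variables. A variable is *guarded* in $t$ if it occurs in some argument of $t$.

**Definition 2 (Rules).** A rule is an expression $A_1,\dots,A_n\to A_0$, with premises $A_1,\dots,A_n$ and conclusion $A_0$. It is *branching* if $n\ge2$. A variable of the rule is

- *fresh* if it occurs in no premise,
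- *principal* if it occurs in some premise and is guarded in none,
- *erased* if it is principal and does not occur in $A_0$,
- *captured* if it is principal and is guarded in $A_0$.

A premise is *isolated* if it is a variable which occurs in no other premise.

**Definition 3 (Flat rule).** A rule is flat if all its types are flat, it has no fresh or captured variable, and every principal variable occurs in $A_0$ at least as often as in any one premise.

**Definition 4 (Grammars and languages).** A grammar $G$ is a finite set of lexical rules $w\triangleright t$, each assigning a type to a word. It is *$k$-valued* if no word has more than $k$ types, and *rigid* if it is 1-valued. Given a set $\mathcal R$ of rules, a derivation step replaces consecutive types $\sigma(A_1),\dots,\sigma(A_n)$ by $\sigma(A_0)$, for a rule of $\mathcal R$ and a substitution $\sigma$. A string *has type* $t$ if some choice of types for its words derives $t$. The language $L(G)$ is the set of strings of type $s$.

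**Definition 5 ($\mathcal T$-grammar).** A *class of types* is any set $\mathcal T$ of types over finitely many operators. A $\mathcal T$-grammar is a grammar in which every type is flat or belongs to $\mathcal T$. We write $\mathcal L(\mathcal R,\mathcal T,k)$ for the class of languages of $k$-valued $\mathcal T$-grammars, over a fixed finite vocabulary and a fixed finite set of operators.

Remark: positive statements below hold for every such vocabulary and set of operators. In negative statements these are part of the construction. Corollary 3 of [13] gives the learnability of $\mathcal L(\mathcal R,\emptyset,k)$ for every finite set $\mathcal R$ of flat branching rules.

**Example 1 (AB grammars).** In $x/y$ and $y\backslash x$ the argument position is that of $y$. The rules $x/y,\,y\to x$ and $y,\,y\backslash x\to x$ are flat. Variables and $s$ have *order* 0, and $A/B$ and $B\backslash A$ have order $\max(\mathrm{ord}(A),\mathrm{ord}(B)+1)$. We write $A/B/C$ for $(A/B)/C$.

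## 3 k-valued Thin Grammars Are Learnable with Admissible Rules

### 3.1 Identification in the Limit

A class of languages is *learnable* if some function, given longer and longer prefixes of any enumeration of a language of the class, converges to that language. The class has *finite elasticity* if there are no strings $u_0,u_1,\dots$ and languages $L_1,L_2,\dots$ in it such that each $L_j$ contains $u_0,\dots,u_{j-1}$ but not $u_j$. By taking subsequences, one sees that a finite union of such classes has finite elasticity. We use three known results.

**(F1)** A countable class with finite elasticity is learnable. The learner is computable if the class is an effectively indexed family with uniformly decidable membership [15, 17].

**(F2)** Let $M$ be a monotonic map from finite sets of expressions to languages. Call $G$ *reduced* for $D$ if it is minimal such that $D\subseteq M(G)$. Suppose that for every finite $D$ and every $c$, the sets $G$ which are reduced for $D$ and have at most $c$ elements define finitely many languages. Then $\{M(G)\mid \#G\le c\}$ has finite elasticity for every $c$ [16].

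**(F3)** Suppose that $L_N\subsetneq L_\infty$ for all $N$, and that each string of $L_\infty$ belongs to all but finitely many $L_N$. Then no class containing these languages is learnable, even by a noncomputable function. This follows from Angluin's tell-tale condition [1].

### 3.2 Thin Classes of Types

A flat rule may throw away an argument, or anything that it has checked to be equal to an argument. The danger therefore comes from large types which are assembled from a few pieces of each other's arguments.

**Definition 6 (Thin class).** A finite set $F$ of types is *$d$-covered* if $F=\theta(P)$, where $P$ is a set of types of total size at most $d$, and every variable of $P$ is either guarded in some member of $P$ or mapped by $\theta$ to a variable. A class $\mathcal T$ is *thin* if, for every $d$, the members of its $d$-covered subsets have bounded size.

**Proposition 1.** *If $\mathcal T$ is thin, it remains thin when the flat types are added to it.*

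*Proof.* Let $\theta(P)$ be a $d$-covered subset of the larger class, and let $P'=\{A\in P\mid\theta(A)\in\mathcal T\}$. A variable guarded in a member of $P\setminus P'$ is mapped to a variable, since the image of that member is flat. So every variable of $P$ is guarded in $P'$ or mapped to a variable. Hence $\theta(P')$ is a $d$-covered subset of $\mathcal T$, and all the $\theta(x)$ have size at most some $b$ depending only on $d$. The members of $\theta(P)$ have size at most $db$. ∎

### 3.3 Admissible Rules

**Definition 7 (Admissible rule).** A rule, with any number of premises, is *conservative* if it has no fresh, erased or captured variable. A branching rule is *admissible* if it is of one of the following kinds.

1. It is conservative.
2. It is a *projection*: all its premises are isolated and its conclusion is a variable, possibly fresh.
3. It is a *skipping rule*: it has the form $A,y\to B$ or $y,A\to B$, where $y$ is isolated and erased, and one of the following holds:
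   - (a) $A$ is a variable, and either $B$ has no variables or $A\to B$ is conservative;
   - (b) $A\to B$ is conservative and *idempotent*, that is, $\theta(A)=B$ and $\theta(B)=B$ for some $\theta$.

Flat rules are conservative. A conservative rule may also build complex arguments and merge copies of a principal variable.

**Proposition 2.** *Let $\mathcal R$ be a finite set of conservative rules, with zero or more premises, and let $\mathcal T$ be thin. There is a function $b$ such that, in any derivation of $s$ in at most $\ell$ steps with a $\mathcal T$-grammar, the lexical types used have size at most $b(\ell)$.*

*Proof.* We pass to the most general derivation, as in [5, 12]. View the derivation as a tree, rename its rules apart, and put a new variable at each lexical leaf. Unify each premise with the conclusion or leaf below it, and the root with $s$. The given derivation provides a unifier. The most general unifier yields a derivation of $s$ from a set $P$ of leaf types, and the original leaf types are $\theta(P)$ for some $\theta$. There are finitely many trees, so the total size of $P$ is at most some $d(\ell)$.

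Consider a step $\sigma(A_1),\dots,\sigma(A_n)\to\sigma(A_0)$ of this derivation, and a variable $x$.

- If $x$ is guarded in $\sigma(A_0)$, it is guarded in a premise of the step. Indeed the guarded occurrence lies in some $\sigma(v)$, where $x$ is guarded in $\sigma(v)$ or $v$ is guarded in $A_0$. The claim follows because $v$ is neither fresh nor captured.
- If $x$ occurs in a premise of the step and is guarded in none, it occurs in $\sigma(A_0)$. Indeed it occurs in $\sigma(v)$ for a principal $v$, which is not erased.

A variable of $P$ which is guarded in no leaf is therefore guarded nowhere, and it survives up to the root $s$, which is impossible. So $\theta(P)$ is $d(\ell)$-covered, and proposition 1 applies. ∎

**Proposition 3.** *Let $\mathcal R$ be a finite set of admissible rules without projections, and let $\mathcal T$ be thin. Then $\mathcal L(\mathcal R,\mathcal T,k)$ has finite elasticity.*

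*Proof.* We may fix the set $\Sigma_0$ of words which have a type. For any $\mathcal T$-grammar $G$ over $\Sigma_0$, define $M(G)$ like $L(G)$, except that a skipping rule $A,y\to B$ is read as follows (and its mirror image symmetrically):

- if $A\to B$ is conservative, a string of type $\sigma(A)$ followed by any string of $\Sigma_0^+$ has type $\sigma(B)$;
- otherwise $B$ has no variables, and every string over $\Sigma_0$ of length at least 2 has type $B$.

Clearly $M$ is monotonic and $L(G)\subseteq M(G)$. Equality holds when every word of $\Sigma_0$ has a type in $G$. In case (a), the rule applies to any two types, so every string of $\Sigma_0^+$ has some type. In case (b), the skipped words can be absorbed one at a time, since $\sigma(B)=\sigma\theta(A)$ is rewritten into $\sigma\theta(B)=\sigma(B)$.

If we ignore the skipped words, a derivation of $u\in M(G)$ has fewer than $|u|$ steps. They use the conservative rules of $\mathcal R$ and conservative rules of the forms $A\to B$ and $\to B$. In a grammar reduced for $D$, every lexical rule is needed for some $u\in D$, so proposition 2 bounds the size of its types. Up to renaming there are finitely many such grammars with at most $c$ lexical rules. We conclude by (F2), with $c=k\cdot\#\Sigma_0$. ∎

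Projections call for a different argument, based on well-quasi-orders. Rewriting relations of this sort are studied in general in [4]. We prove the case that we need from Higman's lemma [10]: finite sequences over a well-quasi-order are well-quasi-ordered by embedding.

**Proposition 4.** *If $\mathcal R$ contains a projection, the languages of all grammars over a fixed finite vocabulary form a class with finite elasticity.*

*Proof.* Fix $\Sigma_0$ as before. By instantiating a fresh conclusion if necessary, we can use a rule $x_1,\dots,x_n\to x_i$. Put $e=n-1$. Every string over $\Sigma_0$ of length $1$ modulo $e$ has a type. Let $\Delta$ be the set of strings over $\Sigma_0$ of length $e^2$. We claim that $L(G)$ is closed under the replacements
$$X\ \mapsto\ XUXVX\qquad(X\in\Delta,\ U,V\in\Delta^*).$$

If $i=1$, the last word of $X$ absorbs $UXVX$. The case $i=n$ is symmetric. Otherwise write $X=aX'$, with $a$ a word. Split $XU$ into $e(i-1)$ strings and $X'Va$ into $e(n-i)$ strings, all of length $1$ modulo $e$. This is possible because both lengths are positive multiples of $e^2$. Then $e$ applications of the rule give $(XU)\,a\,(X'Va)$ any type of $a$, which proves the claim.

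These replacements generate a well-quasi-order on $\Delta^*$, by induction on the size of the alphabet $\Delta$. The empty alphabet is trivial. Otherwise fix $X\in\Delta$. A string either avoids $X$ or has the form
$$W_0X\,(U_1XV_1X)\cdots(U_tXV_tX)\,W,\qquad W=W_1\ \text{ or }\ W=W_1XW_2,$$
where the $W_j,U_j,V_j$ avoid $X$. An infinite sequence has infinitely many members of the same one of these three forms. By the induction hypothesis and Higman's lemma, one of them is below a later one in each $W_j$, and its sequence of pairs $(U_j,V_j)$ embeds in that of the later one. Each missing factor $UXVX$ can then be inserted after an $X$.

Any string over $\Sigma_0$ is a member of $\Delta^*$ followed by one of finitely many remainders. So every sequence $u_0,u_1,\dots$ has indices $j<j'$ such that any $L(G)$ containing $u_j$ contains $u_{j'}$. This excludes infinite elasticity. ∎

**Corollary 1.** *For every finite set $\mathcal R$ of admissible rules, every thin class $\mathcal T$ and every $k$, the class $\mathcal L(\mathcal R,\mathcal T,k)$ has finite elasticity and is learnable.*

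Remark: with branching rules a string has finitely many possible derivation shapes, so membership is decidable by unification. The learner is therefore computable when $\mathcal T$ is recursively enumerable.

## 4 Neither Condition Can Be Relaxed

In the following constructions, new operators have only principal positions, with three exceptions: all positions of $\delta$, of $\delta'$ and of the unary *box* $[\,\cdot\,]$ are argument positions. A *token* is a new constant, together with a word of the same name which has this constant as its only type.

### 4.1 Erasers

We first show that flat rules can destroy everything that proposition 2 leaves them free to destroy.

**Proposition 5.** *Let $C_1,\dots,C_a$ be types such that each of their variables is guarded in at least one of them. Let $E$ be a new $a$-ary operator and $m\ge1$. There are flat rules $D_h,\zeta_h\to D'_h$ $(1\le h\le H)$, where each $\zeta_h$ consists of $m$ tokens and all these tokens are distinct, such that:*

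1. *$D_1$ has top operator $E$, and $D'_H=s$;*
2. *$D'_h$ and $D_{h+1}$ have the same top operator, which is new and different for each $h$;*
3. *these rules reduce $E(t_1,\dots,t_a),\zeta_1\cdots\zeta_H$ to $s$ if and only if $(t_1,\dots,t_a)$ is an instance of $(C_1,\dots,C_a)$.*

We call this set of rules an *eraser* for $(C_1,\dots,C_a)$.

*Proof.* Consider the following moves on a tuple of items.

- *Open* an item $f(x_1,\dots,x_c)$: replace it by $c$ items, namely $x_i$ for a principal position and $[x_i]$ for an argument position. *Close* is the converse move.
- *Read* an item $[x]$: add an item $x$, keeping $[x]$. *Cancel* is the converse move.
- *Copy* an item, or *drop* an item $[x]$.

If tuples are written with new operators, each move is a flat rule with one premise. The other items appear in it as distinct variables, once on each side. It suffices to find a fixed sequence of such rules which reduces exactly the instances of $(C_1,\dots,C_a)$ to $s$. We then change the tuple operator at each step and add the tokens. We describe the sequence on $(C_1,\dots,C_a)$ itself, so that it works on all instances.

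*Checking.* Recursively, read each box once and open every other item which is not a variable. This checks every operator of the $C_j$ and produces one item for each occurrence of a variable. Next apply a rule with identical sides, in which the items coming from the same variable are written with the same variable. This rule is flat and checks the required equalities. Then undo the reading and opening. Exactly the instances pass this phase, and they are unchanged.

*Removing.* Suppose that the tuple contains $[B]$. Call $C$ *available* if an item $C$ can be added, and can be removed, with no net effect on the other items. The type $B$ is available by reading and cancelling. Suppose that $C=f(B_1,\dots,B_c)$ is available.

- If $i$ is an argument position, add $C$, open it, read or cancel with $[B_i]$, close it, and remove $C$.
- To remove $B_i$ when $i$ is principal, add $C$, open it, and copy the resulting items other than the $i$-th. Close twice, using both items $B_i$, and remove both items $C$.
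- To add $B_i$ when $i$ is principal, add $C$ and open it. Drop the boxes coming from argument positions, and remove the other $B_j$ as just described.

So every subterm of $B$ is available.

Now open the items of $(C_1,\dots,C_a)$ until only boxes and variables are left. By hypothesis each variable occurs in one of the boxes, so it can be removed. Drop the boxes, and rewrite the empty tuple into $s$. ∎

### 4.2 Classes Which Are Not Thin

**Proposition 6.** *If $\mathcal T$ is not thin, there are a finite set $\mathcal R$ of flat branching rules and an integer $k$ such that $\mathcal L(\mathcal R,\mathcal T,k)$ is not learnable. If thinness already fails with a set $P$ of one element, we can take $k=1$.*

*Proof.* Up to renaming there are finitely many sets $P$ of a given total size. So there are a single $P=\{C_1,\dots,C_k\}$ and substitutions $\theta_N$ as in definition 6, such that $\theta_N(P)\subseteq\mathcal T$ and the greatest height in $\theta_N(P)$ tends to infinity.

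After taking a subsequence, each $\theta_N(C_j)$ is always a variable or always has the same top operator $f_j$. We discard the $C_j$ whose images are variables or constants, since no variable is guarded in them. Let $\bar z$ list the remaining variables which are guarded nowhere in $P$. Let $F_j=f_j(\bar x_j)$, with all variables distinct and new.

The set $\mathcal R$ contains an eraser for $(C_1,\dots,C_k,\delta(\bar z))$, whose string of tokens we call $\zeta$. With three further tokens $b,c,d$, it also contains
$$F_1,\dots,F_k,\delta(\bar z)\to Z\big(E(F_1,\dots,F_k,\delta(\bar z)),0\big),\qquad Z(E(\bar x),0),\,d\to E(\bar x).$$

Between these two rules we walk through the term, keeping the current subterm and its context in $Z$, as in Huet's zipper [11]. Let $f$ be $E$ or an operator of $\mathcal T$. For each position $i$ of $f$ we add one of the rules
$$Z(f(\bar x),y),\,b\to Z\big(x_i,\ f^{(i)}(x_1,\dots,x_{i-1},y,x_{i+1},\dots)\big)\qquad(i\text{ principal}),$$
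$$Z(f(\bar x),y),\,b\to Z\big(x_i,\ f^{(i)}(f(\bar x),y)\big)\qquad(i\text{ an argument position}).$$
Here $f^{(i)}$ is new, and in the first rule we give it the same argument positions as $f$. For each such rule $D,b\to D'$ we add the converse $D',c\to D$. All these rules are flat. In particular, the converse of the second one loses a copy of $x_i$, but $x_i$ is guarded in its premise.

Finally we add the following flat rules, the first of which has $k+1$ premises equal to a new constant $\omega$:
$$\omega,\dots,\omega\to Y(0),\qquad Y(y),b\to Y(g(y)),\qquad Y(g(y)),c\to Y(y),\qquad Y(0),d,\zeta\to s.$$

Besides the tokens there are two words, $w$ and $e$. The grammar $G_N$ gives $w$ the types $\theta_N(C_j)$, and gives $e$ the flat type $\delta(\theta_N(\bar z))$. The grammar $G_\infty$ gives both words the type $\omega$. Reading $b$ and $c$ as opening and closing brackets, we have
$$L(G_\infty)=\{\,w^k\,e\,u\,d\,\zeta\mid u\text{ is well bracketed}\,\}.$$

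In $G_N$ a premise $F_j$ can only be matched by the word $w$. A derivation of $s$ therefore builds a term $E(\dots)$ from $w^ke$, walks in it from the root back to the root, and erases it. So $L(G_N)\subseteq L(G_\infty)$. Only finitely many terms can be built, so the bracket depth of $u$ is bounded and the inclusion is strict.

Conversely, any $u$ whose depth is at most the height of some $\theta_N(C_j)$ is obtained by building $\theta_N(E(C_1,\dots,C_k,\delta(\bar z)))$ and walking along one branch. We conclude by (F3). ∎

**Corollary 2.** *For a class of types $\mathcal T$ the following are equivalent, where $\mathcal R$ ranges over all finite sets of flat branching rules and $k$ over all positive integers:*

1. *$\mathcal T$ is thin;*
2. *for each $\mathcal R$, the lexical types used by $\mathcal T$-grammars to derive a sentence have size bounded by a function of its length;*
3. *each $\mathcal L(\mathcal R,\mathcal T,k)$ has finite elasticity;*
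4. *each $\mathcal L(\mathcal R,\mathcal T,k)$ is learnable.*

*Proof.* Apply in turn proposition 2, (F2) as in proposition 3, (F1), and proposition 6. ∎

### 4.3 Rules Which Are Not Admissible

Fix a branching rule $r=A_1,\dots,A_n\to A_0$ which is not admissible. Its operators and $s$ are called *old*. The difficulty is that $r$ may also apply to the auxiliary types that we introduce, so we cannot expect to compute the languages exactly. We will only compare them.

In each case we choose a variable $v$ of $r$ which is erased, captured or fresh. The other variables of $r$, listed as $\bar z$, also serve as primitive types. We choose a type $K$, equal to $v$ or to a premise containing $v$. We also choose a multiple $m$ of $n-1$ with $m\ge2n$.

Let $\beta$ and $\gamma$ be two strings of $m$ tokens, all distinct. The *counter rules* are
$$q(g(x),y),\beta\to q(x,g(y)),\qquad q(x,g(y)),\gamma\to q(g(x),y),$$
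$$p(y),\beta\to p(g(y)),\qquad p(g(y)),\gamma\to p(y).$$
The *exit rules* are
$$q(x,0),\delta(\bar z)\to K\{v:=ok(q(x,0))\},\qquad p(0),\delta(\bar z)\to K\{v:=ok(p(0))\}.$$
Since $v$ occurs in $K$ and is not guarded there, these rules are conservative. They are flat if $K$ is flat. A type with top operator $q$ or $p$ is called a *state*.

Put $u_N=q(g^N(0),0)$ and $u_\infty=p(0)$. For $N\le\infty$, the rigid grammar $G_N$ consists of the tokens and
$$w\triangleright u_N,\qquad d\triangleright\delta(\bar z),\qquad e\triangleright\delta'(\bar z),\qquad a_l\triangleright A_l\{v:=ok(u_N)\}\quad(1\le l\le n).$$
The *test* $\tau_i=w\,\beta^i\gamma^i\,d$ has type $K\{v:=ok(u_N)\}$ whenever $i\le N$.

**Proposition 7.** *Suppose that no rule other than the counter and exit rules mentions $p$ or $q$. Then $L(G_N)\subseteq L(G_\infty)$, and every string of $L(G_\infty)$ belongs to $L(G_N)$ for all large $N$.*

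*Proof.* Define $\varphi(q(t,t'))=p(\varphi(t'))$, and let $\varphi$ fix variables and commute with the other operators. It maps $u_N$ to $u_\infty$, and maps instances of the rules for $q$ to instances of the rules for $p$. It preserves the instances of every other rule. So it maps derivations for $G_N$ to derivations for $G_\infty$.

Conversely, take a derivation for $G_\infty$, and let $N$ exceed the size of all its types. Define $\psi(p(t))=q(g^{N-j}(0),\psi(t))$, where $j$ is the number of operators $g$ at the top of $t$, and extend $\psi$ in the same way. It maps $u_\infty$ to $u_N$, and maps the steps using rules for $p$ to steps using rules for $q$. It preserves the instances of every other rule. ∎

**Proposition 8.** *If the branching rule $r$ is not admissible, there is a finite set $\mathcal R$ of conservative branching rules such that, with $\mathcal R\cup\{r\}$, the rigid grammars whose arguments are no larger than the largest premise of $r$ are not learnable from strings. If the premises of $r$ are flat, then $\mathcal R$ and the grammars can be taken flat.*

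*Proof.* The grammars $G_N$ have the required form, and the rules added below are flat and mention neither $p$ nor $q$. By proposition 7 and (F3), it suffices to give strings $T_i\in L(G_\infty)$ with $T_{N+1}\notin L(G_N)$.

Most cases use the following *inner construction*, in which $v$ is erased and occurs in $K=A_j$. We add an eraser for $(A_0,\delta'(\bar z))$, with $m$ tokens per rule and token string $\zeta$. We also add the *entry rule*
$$\#,\ x,\ \delta'(\bar z),\ \eta\ \to\ E(x,\delta'(\bar z)),$$
where $\#$ is a new token and $\eta$ consists of $m-2$ new tokens. Put
$$T_i=\#\ a_1\cdots a_{j-1}\ \tau_i\ a_{j+1}\cdots a_n\ e\ \eta\ \zeta .$$
In $G_\infty$ the part between $\#$ and $e$ has type $A_0$, by one application of $r$. So $T_i\in L(G_\infty)$.

In every case $T_i$ will contain a single test. We record three observations on rewriting $T_{N+1}$ with $G_N$. The last two concern the inner construction and case 3 below.

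**(O1)** *If $A_0$ is not a variable, no exit rule is used.* All results of $r$ then have an old top operator. So a state can only come from $w$ by counter rules applied to the following words, and it cannot get past $\beta^{N+1}$.

**(O2)** *As long as $r$ has been applied at most once, and has not created a second state to which a counter rule applies, at least two tokens of $\beta^{N+1}$ remain.* While any of them remains, the state of $w$ cannot reach $\gamma$. So the counter rules remove at most $Nm$ of them, and $r$ removes at most $n\le m-2$. The remaining tokens separate this state from $d$, and prevent the entry rule from applying.

**(O3)** *At the first application of $r$, each non-isolated premise $A_l$ is matched by the word $a_l$.* Until then only counter rules have been applied. Call a type *foreign* if its top operator is new and different from $ok$. The current sequence consists of foreign types and of types of words $a_l$. Equal foreign types are at least $m$ places apart.

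A non-variable premise cannot match a foreign type. Nor can a variable premise $x$ which occurs in another premise. If that other premise is $x$, this would require two equal foreign types fewer than $n$ places apart. If it is not, the value of $x$ is reached through old operators in the type of some $a_l$, and so is not foreign.

Thus non-isolated premises are matched by words $a_l$. If $A_l$ is isolated and $a_l$ occurs in the string, its type is a primitive occurring in the type of no other $a_{l'}$, so it cannot match such a premise. Counting the other words, in their order, gives (O3).

We now take the first of the following cases which applies.

*Case 1: an erased variable $v$ occurs in a non-isolated premise $A_j$.* Use the inner construction. The word $a_j$ is absent, so $r$ is never applied, by (O3). By (O2), $T_{N+1}\notin L(G_N)$.

*Case 2: $A_0$ is not a variable, and some $v$ is captured or fresh.* Take $K=v$. Let $C=A_0$ if $v$ is captured, and $C=A_0\{v:=[v]\}$ if it is fresh. Then $v$ is guarded in $C$. Add an eraser for $(C,v,\delta'(\bar z))$, with token string $\zeta$, and the rule
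$$x,\ ok(y),\ \delta'(\bar z)\to E(x,ok(y),\delta'(\bar z)).$$
Put $T_i=a_1\cdots a_n\,\tau_i\,e\,\zeta$. In $G_\infty$ the rule $r$ gives $a_1\cdots a_n$ the type $C\{v:=ok(u_\infty)\}$, so $T_i\in L(G_\infty)$.

The rule $r$ cannot produce $s$, so any derivation of $T_i$ uses the eraser, and hence the displayed rule. The constituent just before $e$ contains $d$ and has a type $ok(\cdot)$, so it comes from an exit rule. By (O1), $T_{N+1}\notin L(G_N)$.

*Case 3: $A_0$ is a fresh variable $v$.* Some premise $A_h$ is not a variable. Otherwise all premises would be erased variables, hence isolated since case 1 does not apply, and $r$ would be a projection. Take $K=v$.

- If $h<n$, add $ok(x),[x]\to s$ and put $T_i=\tau_i\,a_1\cdots a_n$.
- If $h=n$, add $[x],ok(x)\to s$ and put $T_i=a_1\cdots a_n\,\tau_i$.

Since $r$ can give $a_1\cdots a_n$ the type $[u_\infty]$, we have $T_i\in L(G_\infty)$.

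For $T_{N+1}$ and $G_N$, the first application of $r$ consumes exactly $a_1\cdots a_n$, by (O3). Its result stands at an end of the sequence. No other type can match $A_h$, and this one cannot be in position $h$, so $r$ is not applied again. No other rule applies to the result, since it follows $d$ at the right end, or precedes the state of $w$ at the left end. We conclude by (O2).

In the remaining cases $r$ has no fresh or captured variable. It is not conservative, so it has an erased variable $v$, which is an isolated premise $A_j$. We use the inner construction.

*Case 4: $A_0$ is a variable.* Some premise is not isolated, since $r$ is not a projection. By (O3), the first application of $r$ consumes all the words $a_l$ with $A_l$ non-isolated. Its result is a primitive taken from their types, or the type which matched an isolated premise.

The sequence now consists of foreign types and pairwise distinct primitives, and equal types are at least $m-(n-1)>n$ places apart. Counter rules preserve this, and by (O2) no other added rule applies. So a non-isolated premise can never be matched again. We conclude by (O2).

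*Case 5: $A_0$ is not a variable and $n\ge3$.* An exit rule shortens the sequence by 1, and every other rule shortens it by a multiple of $n-1$. The derivation given for $G_\infty$ uses exactly one exit rule, so $|T_i|-1\equiv1\pmod{n-1}$. Since $n-1\ge2$, every derivation of $T_i$ uses an exit rule. We conclude by (O1).

*Case 6: $A_0$ is not a variable and $n=2$.* Let $A$ be the other premise, $a$ its word, and $B=A_0$. If $A$ were a variable, $r$ would be a skipping rule of kind (a). So $A$ is not isolated, and $A\to B$ is conservative because case 1 does not apply. It is not idempotent, since $r$ is not of kind (b).

Let $F$ be the partial map $\sigma(A)\mapsto\sigma(B)$. If $F^\pi(B)=B$ for some $\pi\ge1$, the least such $\pi$ is at least 2, and we choose $m$ to be a multiple of it.

Suppose that $T_{N+1}\in L(G_N)$. By (O1) no exit rule is used. The eraser can produce $s$ only for the whole string, because it needs both $\#$ and $\zeta$. So the applications of $r$ form one chain, which starts from $a$ and produces $F(A),F^2(A),\dots$. This chain grows on one side of $a$ only, so it does not cover the whole string.

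The derivation therefore ends with the entry rule and the eraser. By proposition 5, the part between $\#$ and $e$ has exactly the type $B$. This type is $F^h(A)$, where $h$ is the number of constituents that the counter rules leave in $\tau_{N+1}$. We have $h\equiv2\pmod m$, so $h\ge2$ and $F^{h-1}(B)=B$. Then $\pi$ exists and divides $h-1$, whereas $h-1\equiv1\pmod\pi$. This is a contradiction. ∎

Together with corollary 1 this gives the second characterization.

**Corollary 3.** *A branching rule $r$ with flat premises is admissible if and only if $\mathcal L(\mathcal R\cup\{r\},\emptyset,k)$ is learnable for every finite set $\mathcal R$ of flat branching rules and every $k$.*

Remark: a rule with a non-flat premise never applies when it is added to a flat system, because flat rules preserve flat types [13]. Proposition 8 shows that admissibility is still the exact condition for such a rule once conservative rules and bounded arguments are allowed.

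## 5 Application to some Types and Rules

### 5.1 Order and Size of Arguments

For a nondecreasing function $f$, let $\mathcal T_f$ be the class of AB types $t$ whose arguments all have size at most $f(\|t\|)$.

**Corollary 4.** *If $f(n)=o(n)$, then $\mathcal L(\mathcal R,\mathcal T_f,k)$ is learnable for every finite set $\mathcal R$ of admissible rules and every $k$. Otherwise there is a finite set of flat branching rules for which rigid $\mathcal T_f$-grammars are not learnable, even if their non-flat types are required to have order 2.*

*Proof.* Let $n$ be the greatest size in a $d$-covered subset $\theta(P)$ of $\mathcal T_f$. Each $\theta(x)$ is a variable or lies in an argument, so $n\le d\max(1,f(n))$. If $f(n)=o(n)$ this bounds $n$. So $\mathcal T_f$ is thin, and corollary 1 applies.

Otherwise there is an integer $c$ such that $f(n)\ge n/c$ for infinitely many $n$. For each large such $n$, take a flat type $u=z/z/\cdots/z$ with $n/(2c)\le\|u\|\le n/c$. Let $t=s/u/\cdots/u$, with $2c$ copies of $u$. Then $t$ has order 2 and $\|t\|\ge n$, so $t\in\mathcal T_f$. All these types are instances of the single type $s/x/\cdots/x$, and proposition 6 applies to them with $k=1$. ∎

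Bounded order is thus not a possible answer to Moreau's question for arbitrary flat rules. Nor is it necessary: for $f(n)=\sqrt n$, the class $\mathcal T_f$ contains types of every order.

**Example 2.** There is no largest thin class. Let $u_j$ and $v_j$ be the flat types built from a primitive $z$ with $j$ operators $/$ and $j$ operators $\backslash$ respectively. The class $\{u_j/v_j\mid j\ge1\}$ is thin: if $j>d$, any pattern of size at most $d$ for $u_j/v_j$ has a variable whose value contains $/$, and no argument in the class contains $/$. Likewise $\{v_j/u_j\mid j\ge1\}$ is thin. Their union is not, as is seen with $P=\{x/y,\ y/x\}$.

### 5.2 Categorial and Link Grammar Rules

Definition 7 can be checked by inspecting variables and solving one matching problem. None of the following rules is flat, but all have flat premises.

| Rule | Reading | Admissible |
|---|---|---|
| $(x/y)/z,\ z/u\to x/(u\bullet y)$ | composition, then uncurrying | yes (conservative) |
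| $x/y,\ z\to x/(z\backslash y)$ | type raising, then composition | no (case 2) |
| $x/y,\ z\to x/y$ | a functor skips a constituent | yes (skipping) |
| $x/y,\ z\to x$ | application without a check | no (case 4) |
| $x,y,z\to y$ | both neighbours are skipped | yes (projection) |
| $x,y\to s$ | any two constituents form a sentence | yes (skipping) |
| $x,y,z\to s$ | any three constituents form a sentence | no (case 5) |

In the categorial link grammars of [13], connectors are arguments and lists of connectors are principal. One might wish to link two words while ignoring the unused connectors of the second:
$$d(L,cons(c,R)),\ d(cons(c,L'),R')\to d(L,R).$$
This rule erases $L'$ and $R'$ in a non-isolated premise, so it falls under case 1.

## 6 Conclusion

For finite sets of branching rules, Moreau's result extends to thin classes of types and to admissible rules. It extends to no other class of types, and to no other rule with flat premises, as long as arbitrary flat rules remain available. As far as types are concerned his method is complete: whenever the learnability result extends, so does the bound on sizes.

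Our negative results are about criteria which include all flat rules. A particular formalism may tolerate more, as AB grammars do with unrestricted types [12]. We have also left aside rules with one premise, which allow arbitrarily long derivations of a single string. It would be interesting to classify them in the same way.
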